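# MASK: On Optimal Decision Making with Anonymized Auxiliary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal decision rule (ODR) for a long-term outcome often has to be learned from an experiment that did not record the outcome and an auxiliary sample that did not record the treatment. Existing methods treat the two samples as independent and connect them through untestable assumptions such as surrogacy. Medical and administrative records, however, often contain the participants of the experiment, anonymized so that they cannot be found. We show that the ODR can then be learned with no surrogacy, no comparability and no outcome model, even when the chance of finding any given participant tends to zero. We propose the Minimax Anonymized-Sample Kernel rule (MASK) and determine the minimax regret for every anonymization mechanism, up to the square root of a logarithm. For symmetric mechanisms, the answer is a fixed-point equation in the singular values of the mechanism. If each of $n$ participants is hidden among $k$ other people, the data are worth $n/k^2$ linked participants under rounding, $n/k^{8/5}$ under Laplace noise, $n/k^{4/3}$ under uniform noise and $n/k$ under random hashing. No mechanism improves on $n/k$.

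## 1 Introduction

Decisions in medicine, education and economics are increasingly tailored to the individual. The statistical task is to find the optimal decision rule (ODR), which maps baseline covariates to the treatment with the best mean outcome. The outcome that matters, such as survival or adult earnings, often occurs long after the experiment has stopped collecting data.

Cai, Song and Lu (2021) addressed this problem with two samples. An experimental sample contains covariates $X$, the treatment $A$ and intermediate outcomes $M$. An auxiliary sample contains $X$, $M$ and the long-term outcome $Y$. Their method, GEAR, imputes $Y$ by regression and searches for the rule with the largest estimated value. It needs the treatment to act on $Y$ only through $M$ (surrogacy), the two samples to share a regression function (comparability), and the regression model to be correct. They note that the first two conditions cannot be checked. Some such conditions are unavoidable when the samples are independent, because the outcomes of the participants then never enter the data.

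The auxiliary sources that motivate GEAR suggest another route. Medical and administrative records cover whole populations, so in time they contain the outcomes of the participants themselves. Chetty et al. (2011) studied the STAR experiment by linking its pupils to tax records. When such linkage is not permitted, the analyst may receive only a file whose identifying covariates have been rounded, perturbed or hashed. The treatment and the outcome of each participant are then both present, but in different files and with no way of pairing them. We ask whether such data determine the ODR, and how accurately.

Our contributions are as follows. First, we show that they do, on the strength of randomization and a known anonymization mechanism. The proposed Minimax Anonymized-Sample Kernel rule (MASK) keeps the value search of GEAR, but imputes a weighted *sum* of auxiliary outcomes in place of a prediction. Second, we prove that MASK is minimax optimal among all procedures, for every mechanism, up to the square root of a logarithm. Third, we solve the problem explicitly for symmetric mechanisms. Mechanisms with the same risk of re-identification turn out to differ polynomially in their value for decision making. Finally, we show that rich intermediate outcomes can make the ODR learnable even when they are useless as surrogates.

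With linked data, the minimax regret over a class of VC dimension $v$ has order $\sqrt{v/n}$ (Kitagawa and Tetenov, 2018). With separate samples, the surrogate index of Athey et al. (2019) has been developed for targeting, efficient estimation and heterogeneous effects (Yang et al., 2024; Chen and Ritzwoller, 2023; Ma et al., 2026). Hung and Chen (2026) allow unobserved confounding by using proxy variables; see also Liu and Ghassami (2026). This literature obtains identification from assumptions on the causal structure, whereas we use the overlap of the samples.

The closest mathematical work concerns broken samples, that is, paired observations whose pairing has been lost (DeGroot and Goel, 1980; Bai and Hsing, 2005). Jiao, Wu and Xu (2025) characterize when a *known* joint law can be distinguished from independence, with the $\chi^2$-information as the central quantity. Here the outcome laws are unknown and unrestricted, and the $\chi^2$-information no longer determines the answer. Lahiri and Larsen (2005) use match probabilities to correct linear regression for linkage errors. In the special case of rounding, our estimator is of the type used for label proportions (Busa-Fekete et al., 2023) and bipartite experiments (Harshaw et al., 2023). Jain, Seth and Tomar (2026) study experimental design with pooled counts. Our lower bound borrows the idea of hiding one record among many from shuffle privacy (Balle et al., 2019), and its duality step follows the approach of Donoho (1994).

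Section 2 sets out the framework. Section 3 presents MASK and its theory, and Section 4 evaluates specific mechanisms. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Statistical Framework

### 2.1 Experimental Sample and Auxiliary Sample

The experiment has $n$ I.I.D. *participants*, with covariates $X\in\mathbb X$, treatment $A\in\{0,1\}$, intermediate outcomes $M$ and potential long-term outcomes $Y^*(0),Y^*(1)$. The experimental sample is $\{(X_i,A_i,M_i):i\le n\}$. Write $S=2A-1$.

The auxiliary population consists of the participants and $N$ *outsiders*. The outsiders are I.I.D. from a law of their own and independent of the participants. For each individual, the covariates are replaced by a *key* $W$. The auxiliary sample consists of the $n+N$ records $(W_j,Y_j)$ in uniformly random order. It shows neither who was treated nor who took part.

### 2.2 Assumptions

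(A1). Randomization: all outcomes lie in $[-1,1]$. For participants, $Y=Y^*(A)$, and $A$ is a fair coin independent of $\{X,Y^*(0),Y^*(1)\}$.

(A2). Known mechanism: given all other variables, the keys are independent and $W_j\sim Q(\cdot\mid X_j)$ for a known Markov kernel.

(A3). Reference law: the covariate laws of participants and outsiders have densities at most $B$ with respect to a known atomless law $P$. Each $Q(\cdot\mid x)$ has a density $L(x,\cdot)$ with respect to $Q=\int Q(\cdot\mid x)\,dP(x)$.

(A4). Sample sizes: $N\ge n\ge2$.

**Remark 2.1.** Nothing is assumed about how $Y$ depends on $(X,A,M)$, and the outcomes of outsiders may be unlike those of participants. Discrete covariates are covered by appending an independent uniform coordinate that the mechanism ignores. The results of Section 3 are unchanged if the records also contain $M$, since MASK does not use it and the lower bounds take it to be constant.

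We measure the risk of re-identification by
$$\gamma(x)=\int\frac{L(x,w)^2}{L(x,w)+N}\,dQ(w)\in(0,1].$$
If $L\le N/k$, we say that each participant is hidden among $k$ people. Then $\gamma\le1/k$, and any guess of a participant's record based on the keys succeeds with probability at most $1/k$. Indeed, even if the other participants' records are removed, the remaining keys and the true position $j$ have joint density $L(x,w_j)/(N+1)$ with respect to $Q^{N+1}$.

### 2.3 Value Function and Optimal Decision Rule

A rule $d:\mathbb X\to\{0,1\}$ has value $V(d)=\mathbb E\,Y^*(d(X))$ in the experimental population. The ODR in a class $\Pi$ maximizes $V(d)$, or equivalently the gain over treating no one,
$$\Delta(d)=V(d)-V(0)=2\,\mathbb E\{d(X)SY\}.$$
For an integer $v\ge1$, the minimax regret is
$$\mathcal R_v=\sup_{\mathrm{VC}(\Pi)\le v}\ \inf_{\widehat d}\ \sup\ \mathbb E\Big\{\sup_{d\in\Pi}V(d)-V(\widehat d)\Big\}.$$
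The infimum is over all procedures using both samples. The supremum that follows it is over all laws satisfying (A1)–(A4), with $P$, $B$ and the mechanism fixed. Classes are taken to be pointwise measurable. Throughout, $c$ and $C$ are positive absolute constants.

## 3 Proposed Method

### 3.1 Kernel-Sum Estimator for Long-Term Outcome

Let $\omega(x,w)$ satisfy $\iint\omega^2(L+N)\,dQ\,dP<\infty$. Define
$$\widehat Y_i=\sum_{j=1}^{n+N}\omega(X_i,W_j)Y_j,\qquad \widehat\Delta(d)=\frac2n\sum_{i=1}^n d(X_i)S_i\widehat Y_i .$$
The imputation $\widehat Y_i$ is a poor prediction of $Y_i$ and may lie far outside $[-1,1]$. Its merit is that one of its terms is the participant's own record, which receives the expected weight
$$a_\omega(x)=\int\omega(x,w)L(x,w)\,dQ(w).$$
All other terms are independent of $A_i$, so they vanish on average from a treatment contrast.

**Lemma 3.1.** Under (A1)–(A3), $\mathbb E\widehat\Delta(d)=\mathbb E[d(X)a_\omega(X)\{Y^*(1)-Y^*(0)\}]$.

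For a function $\mu$ on $\mathbb X$, write $\bar\mu(w)=\int L(x,w)\mu(x)\,dP(x)$ for its conditional mean given the key. The bias and the noise of a kernel are measured by
$$b(\omega)=\int|1-a_\omega|\,dP,$$
$$s^2(\omega)=\iint\omega^2(L+N)\,dQ\,dP+N^2\sup_{|\mu|\le1}\int\Big\{\int\omega(x,w)\bar\mu(w)\,dQ(w)\Big\}^2dP(x).$$
The first term of $s^2$ is the sampling noise of the records. The second is the price of not knowing the mean outcome of the people among whom a participant is hidden. Put
$$\varepsilon_v^2=\min_\omega\Big\{b^2(\omega)+\frac vn\,s^2(\omega)\Big\}.\tag{1}$$
MASK is the rule $\widehat d\in\arg\max_{d\in\Pi}\widehat\Delta(d)$, computed with a minimizer of (1).

### 3.2 Implementation Details

**Choice of the kernel:** Problem (1) is convex and involves no outcomes. For finitely many identifier values and keys, the supremum over $\mu$ can be replaced by its semidefinite relaxation, which is at most $\pi/2$ times larger (Nesterov, 1998). Explicit kernels are given in Corollary 3.1 and Theorem 3.3.

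**Search for the rule:** Maximizing $\widehat\Delta$ is the same as maximizing the inverse propensity weighted value with outcomes $\widehat Y_i$. Any existing value search routine therefore applies.

### 3.3 Theoretical Properties

**Theorem 3.1 (Regret of MASK).** Under (A1)–(A4), for every kernel $\omega$ and every class of VC dimension at most $v$,
$$\mathbb E\sup_{d\in\Pi}|\widehat\Delta(d)-\Delta(d)|\le CB^{3/2}\Big\{b(\omega)+s(\omega)\sqrt{v/n}\Big\}.$$
In particular, the expected regret of MASK is at most $CB^{3/2}\varepsilon_v$.

MASK makes no attempt to infer the links. Our main result shows that nothing substantial can be gained by doing so, or by any other method.

**Theorem 3.2 (Minimax Regret).** Under (A1)–(A4), for every mechanism and every $v\ge1$,
$$\frac{c\,\varepsilon_v}{\sqrt{\log N}}\le\mathcal R_v\le CB^{3/2}\varepsilon_v .$$

The constants do not depend on $P$, the mechanism or the dimension of the covariates, so all of these may vary with the sample sizes. The risk of re-identification confines the regret to a range.

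**Corollary 3.1 (Re-identification and Regret).** Under (A1)–(A4),
$$\mathcal R_v\ge c\min\Big\{1,\Big(\frac{v}{n\int\gamma\,dP}\Big)^{1/2}\Big\}.$$
If $\gamma(x)\ge\gamma_0$ for all $x$, the kernel $\omega=L/\{(L+N)\gamma(x)\}$ has regret at most $CB^{3/2}\{v/(n\gamma_0^2)\}^{1/2}$.

To locate a mechanism within this range, suppose that $L\le N$ and take the singular value decomposition
$$L(x,w)=\sum_l\lambda_l\,e_l(x)f_l(w),\qquad 1=\lambda_0\ge\lambda_1\ge\cdots>0,$$
with $\{e_l\}$ orthonormal in $L^2(P)$ and $\{f_l\}$ orthonormal in $L^2(Q)$. Call the mechanism *symmetric* if, in addition, the sums $\sum e_l^2$ and $\sum f_l^2$ over each group of equal singular values are constant functions. Define
$$D(t)=\sum_l\min(\lambda_l^2,t),\qquad \omega_t(x,w)=\sum_l\frac{\min(\lambda_l^2,t)}{\lambda_lD(t)}\,e_l(x)f_l(w).$$

**Theorem 3.3 (Effective Sample Size).** Under (A1)–(A4), for a symmetric mechanism, let $t_*>0$ be the unique solution of
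$$\sum_l\min(\lambda_l^2,t)=Nt^2,\tag{2}$$
and put $n_*=nt_*^2$. Then
$$c\min\Big\{1,\sqrt{\frac{v}{n_*\log N}}\Big\}\le\mathcal R_v\le CB^{3/2}\min\Big\{1,\sqrt{\frac v{n_*}}\Big\},$$
and the kernel $\omega_{t_*}$ attains the upper bound.

**Remark 3.1.** The two samples are thus worth a linked experiment with $n_*$ participants. The lower bound also holds for each fixed class containing $e^v$ rules that pairwise disagree with probability bounded away from zero, with a constant depending on that bound. Linear rules in dimension $Cv$ under a spherically symmetric law are an example.

Finally, for a fixed rule $d$ and any kernel, the interval
$$\widehat\Delta(d)\pm\Big\{2B\,b(\omega)+\frac{18B^{3/2}s(\omega)}{\sqrt{n\alpha}}\Big\}\tag{3}$$
covers $\Delta(d)$ with probability at least $1-\alpha$ in finite samples. It is conservative, but it does not rely on surrogacy and so provides a check on estimates that do.

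## 4 Studies of Specific Mechanisms

### 4.1 Evaluation with Keys from Baseline Covariates

Fix an integer $2\le K\le N$ and put $k=N/K$. The first four mechanisms act on an identifier, such as a rescaled time of birth, that is uniform on $[0,1)$ under $P$. Noise is added modulo one.

The last mechanism acts on an identifier with $J\ge N$ equally likely values, where $K$ divides $J$. For each record, it draws a new random partition of these values into $K$ equal blocks and releases the block containing the identifier. We call this random hashing. It is a limiting form of the subset mechanism of Ye and Barg (2018).

All five mechanisms are symmetric and have $L\le K$, so each hides a participant among $k$ people.

**Table 1.** Orders of magnitude in Theorem 3.3.

| Mechanism | $D(t)$ for $1/k\le t\le1$ | $n_*$ |
|---|---|---|
| Rounding to $K$ equal cells | $Kt$ | $n/k^2$ |
| Gaussian noise of scale $1/K$ | $Kt\sqrt{\log(e/t)}$ | $n\log(ek)/k^2$ |
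| Laplace noise of scale $1/K$ | $Kt^{3/4}$ | $n/k^{8/5}$ |
| Uniform noise of width $1/K$ | $Kt^{1/2}$ | $n/k^{4/3}$ |
| Random hashing into $K$ blocks | $K$ | $n/k$ |

For fixed $v$, the regret vanishes when $k=o(n^{1/2})$ under rounding, $k=o(n^{5/8})$ under Laplace noise, $k=o(n^{3/4})$ under uniform noise and $k=o(n)$ under hashing. None of these exponents can be improved. Every row has $\sum_l\lambda_l^2\asymp K$, so the $\chi^2$-information cannot explain the differences.

By Corollary 3.1, hashing is rate optimal among all mechanisms that hide a participant among $k$ people. When $N\asymp n$, it is enough that $K\to\infty$ arbitrarily slowly. Finding a participant from the keys with fixed probability requires $K\asymp N$.

The gap between rounding and uniform noise has a simple source. Under rounding, a participant's contribution is confounded with the unknown mean of the cell. Under uniform noise, that contribution drops abruptly at the edge of the noise window, while the mean of the other records changes continuously. The kernel can compare the two sides of the edge.

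### 4.2 Evaluation with Keys from Intermediate Outcomes

In the setting of GEAR, both samples measure $Z=(X,M)$, so keys may be computed from all of $Z$. This helps when the shared baseline covariates are too coarse to tell individuals apart. Since $M$ depends on the treatment, the other records no longer cancel exactly.

**Theorem 4.1 (Keys from Intermediate Outcomes).** Suppose (A1)–(A4) hold with $Z$ in place of $X$ in (A2) and (A3), and the mechanism is symmetric. For any $t>0$, value search with $\widehat Y_i=\sum_j\omega_t(Z_i,W_j)Y_j$ has expected regret at most
$$C_B\Big\{\frac{Nt}{D(t)}+\sqrt{\frac{v\,(N/n+\log N)}{D(t)}}\Big\},$$
where $C_B$ depends only on $B$.

For hashing, take $t=(K-1)/(J-1)$. Then $D(t)=Jt\ge K/2$, and the first term is $N/J$. If $J\ge N\sqrt n$ and $N\ge n\log N$, the regret is at most $C_B\sqrt{vk/n}$. This order is optimal when $vk\le n$ and $X$ is atomless under $P$. Here the intermediate outcomes need only take many different values. They need not carry any of the treatment effect.

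## 5 Discussion

We have determined how well long-term decisions can be learned from an experiment and an anonymized file containing its participants. This setting complements that of GEAR. It dispenses with surrogacy, comparability and outcome models, but the participants' outcomes must already have occurred, and the mechanism must be known.

Three questions remain open. We do not know whether the factor $\sqrt{\log N}$ in Theorem 3.2 is necessary. Our lower bounds use the outsiders and do not cover a file consisting of participants only. For keys built from intermediate outcomes, we have matching bounds in the hashing regime above but not for general mechanisms.

---

Appendix A bounds the information in one hidden record, which is the main step toward all the lower bounds. Appendix B proves the results stated in the text.

## A Information in a Hidden Record

### A.1 The Information Function

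Fix a measurable $\phi:\mathbb X\to\mathbb R^r$ with Euclidean norm $|\phi|\le1$, and define
$$\mathcal I(x)=\min_{u\in\mathbb R^r}\Big[|u|^2+\int\frac{\{L(x,w)-Nu^\top\bar\phi(w)\}^2}{L(x,w)+N}\,dQ(w)\Big].$$
The minimizer $u=u(x)$ solves a nonsingular linear system, so it is measurable in $x$. Suppressing $x$, put
$$y=u^\top\bar\phi,\qquad \ell=\frac L{L+N},\qquad\omega^*=\frac{L-Ny}{L+N}=\ell-y+\ell y .$$
Note that $|y|\le|u|$ and $|u|^2\le\mathcal I$.

**Lemma A.1.** We have $\gamma^2/2\le\mathcal I\le\gamma$, and
$$\int\omega^*L\,dQ=\mathcal I=\int\omega^{*2}(L+N)\,dQ+N^2\Big|\int\omega^*\bar\phi\,dQ\Big|^2 .$$

*Proof.* The first-order condition is $u=N\int\omega^*\bar\phi\,dQ$, which gives the second identity. Substituting $L=\omega^*(L+N)+Ny$ gives the first. The choice $u=0$ shows that $\mathcal I\le\gamma$. Since $N\int\ell\,dQ\le1$ and $\int\ell^2(L+N)\,dQ=\gamma\le1$,
$$\gamma=\int\ell\,\omega^*(L+N)\,dQ+N\int\ell y\,dQ\le\Big\{\int\omega^{*2}(L+N)\,dQ\Big\}^{1/2}+|u|\le\sqrt{2\mathcal I}.\qquad\square$$

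Now draw one key from $Q(\cdot\mid x)$ and $N$ keys from $Q$, independently, and shuffle them. A subscript $j$ denotes evaluation at the $j$th key. The posterior probability that key $j$ is the distinguished one is $p_j=L_j/\sum_{j'}L_{j'}$.

**Lemma A.2.** $\mathbb E\sum_j(p_j-y_j)^2+\mathbb E\big(\sum_jp_j^2\big)^2\le C\,\mathcal I(x)$.

*Proof.* All quantities are symmetric in the keys, so we may compute before shuffling. The keys are then independent, and $\mathbb E\sum_jf(W_j)=\int f\,(L+N)\,dQ$.

(A.) We have $\mathbb E\sum\ell_j^2=\gamma$. The identity $\ell-y=\omega^*-\ell y$ and the inequality $\ell^4\le2(\ell-y)^2+2\ell^2y^2$ give the first two bounds below. Independence and Lemma A.1 then give the third:
$$\mathbb E\sum(\ell_j-y_j)^2\le2\mathcal I,\qquad\mathbb E\sum\ell_j^4\le6\mathcal I,\qquad\mathbb E\Big(\sum\ell_j^2\Big)^2\le\gamma^2+6\mathcal I\le8\mathcal I.\tag{4}$$
It therefore suffices to bound the mean of $T=\sum(p_j-\ell_j)^2+(\sum p_j^2)^2$.

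(B.) Let $\Omega$ be the event that some $L_j>N$, that is, some $\ell_j>1/2$. By (4), $\Pr(\Omega)\le96\mathcal I$. Since $T\le3+2\sum\ell_j^2$, Cauchy–Schwarz and (4) give $\mathbb E(T1_\Omega)\le C\mathcal I$.

(C.) Put $z_j=(L_j/N)1\{L_j\le N\}\le2\ell_j$ and $\zeta=\sum z_j-1$. Then
$$\mathbb E\zeta=\frac1N\int_{L\le N}L^2\,dQ-\int_{L>N}L\,dQ ,$$
and each of these two terms is at most $2\gamma$. The fourth moment bound for independent sums yields
$$\mathbb E\zeta^4\le C\Big\{\gamma^4+\Big(\mathbb E\sum z_j^2\Big)^2+\mathbb E\sum z_j^4\Big\}\le C\mathcal I .$$
Outside $\Omega$ we have $z_j=(1+\zeta)p_j$ and $0\le z_j-\ell_j\le2\ell_j^2$. Hence
$$\sum(p_j-\ell_j)^2\le2\zeta^2\sum p_j^2+8\sum\ell_j^4,\qquad\sum p_j^2\le16\sum\ell_j^2+4\zeta^2 .$$
For the last inequality, use $p_j\le2z_j$ if $\zeta\ge-1/2$, and $\sum p_j^2\le1\le4\zeta^2$ otherwise. Thus $T\le C\{\zeta^4+(\sum\ell_j^2)^2\}$ outside $\Omega$, and the right side has mean at most $C\mathcal I$. $\square$

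### A.2 Information Inequality and Regret Bound

Let $R=\sqrt{8\log N}$. For $g\in\mathbb R^r$, set $\mu_g(x)=\frac12\,\mathrm{clip}\{g^\top\phi(x)/R\}$, where clip truncates to $[-1,1]$. For $\theta:\mathbb X\to[-1/4,1/4]$, let $\mathbb P_\theta$ be the law of the data generated as follows.

- All covariates have law $P$, $M$ is constant, and all outcomes are $\pm1$.
- Participants have $\mathbb E\{Y^*(a)\mid X\}=(2a-1)\theta(X)$.
- Outsiders have $\mathbb E(Y\mid X)=\mu_G(X)$, where $G\sim N(0,I_r)$ is drawn once.

This is a mixture of laws satisfying (A1)–(A4), all with the same value function.

**Lemma A.3.** We have
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0)\le Cn\log N\int\theta^2\,\mathcal I\,dP.\tag{5}$$
If $\phi=0$, then $\mathcal I=\gamma$ and the factor $\log N$ can be omitted.

*Proof.* (A.) *Reduction to one record.* Write $\mathbf X$ and $\mathbf S$ for the participants' covariates and signs, and $U$ for the auxiliary sample. After averaging over $\mathbf S$, the participants' outcomes are fair signs independent of all covariates, keys and outsiders. Hence the law of $(\mathbf X,U)$ does not depend on $\theta$. Under $\mathbb P_0$, $\mathbf S$ is independent of $(\mathbf X,U)$. The divergence in (5) is therefore the mutual information $I(\mathbf S;U\mid\mathbf X)$ under $\mathbb P_\theta$.

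Let $U_i$ be the shuffled records of participant $i$ and the outsiders. Given $\mathbf X$, we can generate $(U,S_1,\dots,S_{i-1})$ from $U_i$ and variables independent of $(S_i,U_i)$. The chain rule and data processing give
$$I(\mathbf S;U\mid\mathbf X)\le\sum_{i=1}^nI(S_i;U_i\mid X_i).$$
Fix $X_i=x$ and write $\theta=\theta(x)$. Let $F_\pm$ be the law of $U_i$ given $S_i=\pm1$. Bounding KL divergence by $\chi^2$ divergence, the mutual information at $x$ is at most
$$\frac12\int\frac{(dF_+-dF_-)^2}{dF_++dF_-}\le\int\big(\sqrt{dF_+}-\sqrt{dF_-}\big)^2=:H^2(F_+,F_-).$$

(B.) *A compensating shift.* For $t\in[-1,1]$, let $\widetilde F_t$ be the joint law of $(G,U_i)$ when the participant's mean outcome is $t\theta$ and the outsiders have regression function $\mu_{G_t}$, where $G_t=G-2Rt\theta u$.

At $t=\pm1$, the marginal law of $U_i$ differs from $F_\pm$ only through a shift of the Gaussian prior. That shift has Hellinger distance at most $R|\theta||u|$. Let $\mathcal J(t)$ be the Fisher information of the absolutely continuous path $\widetilde F_t$. The triangle inequality and data processing give
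$$H(F_+,F_-)\le2R|\theta||u|+\frac12\int_{-1}^1\sqrt{\mathcal J(t)}\,dt.\tag{6}$$

(C.) *The Fisher information.* The vector $G$ and the keys are independent, and their law does not depend on $t$. Condition on them. Put $m_j=\bar\mu_{G_t}(W_j)\in[-1/2,1/2]$ and $h_j=-\partial_tm_j$. Then $|h_j|\le|\theta||u|$, and $h_j=\theta(y_j-\delta_j)$ with
$$\delta(w)=\int L(x',w)\,u^\top\phi(x')\,1\{|G_t^\top\phi(x')|\ge R\}\,dP(x').$$
Since $|G_t-G|\le R/2$, the indicator has probability at most $2e^{-R^2/8}=2/N$ for every $x'$. By Jensen's inequality, $\mathbb E\sum_j\delta_j^2\le3|u|^2$. Lemma A.2 now gives
$$\mathbb E\sum_j(\theta p_j-h_j)^2\le C\theta^2\mathcal I.\tag{7}$$

The conditional mass function of the outcomes is $q\Lambda$, where
$$q=\prod_j\frac{1+m_jY_j}2,\qquad\Lambda=\sum_jp_j\frac{1+t\theta Y_j}{1+m_jY_j}\ge\frac12 .$$
Under $q$, the variables $\eta_j=Y_j/(1+m_jY_j)$ are independent, centered and bounded by 2. Also $\Lambda-1=\sum_jp_j(t\theta-m_j)\eta_j$. Differentiation gives
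$$\frac{\partial_t(q\Lambda)}q=\sum_j(\theta p_j-h_j)\eta_j-(\Lambda-1)\sum_jh_j\eta_j+\sum_jp_jh_j\eta_j\frac{1+t\theta Y_j}{1+m_jY_j}.$$
Under $q$, the first term has second moment at most $4\sum(\theta p_j-h_j)^2$. The third is bounded by $5|\theta||u|$. By Cauchy–Schwarz and the fourth moment bound for independent sums, the second has second moment at most
$$C\sum p_j^2\sum h_j^2\le2C\sum(\theta p_j-h_j)^2+2C\theta^2\Big(\sum p_j^2\Big)^2 .$$
The conditional Fisher information equals $\mathbb E_q[\{\partial_t(q\Lambda)/q\}^2/\Lambda]$. Averaging over $G$ and the keys, and using (7) and Lemma A.2, we obtain $\mathcal J(t)\le C\theta^2\mathcal I$.

By (6), $H^2(F_+,F_-)\le C\theta^2(|u|^2\log N+\mathcal I)$. Since $|u|^2\le\mathcal I$, and $u=0$ when $\phi=0$, both claims follow. $\square$

**Lemma A.4.** Let $\tau:\mathbb X\to[0,1/4]$. If the bound of Lemma A.3 at $\theta=\tau$ is at most $v/8$, then $\mathcal R_v\ge\frac12\int\tau\,dP$.

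*Proof.* As $P$ is atomless, we can split $\mathbb X$ into $v$ strata with equal integrals of $\tau$. Let $\Pi$ consist of the rules that are constant on each stratum, so that $\mathrm{VC}(\Pi)\le v$. Draw independent fair signs $\sigma_1,\dots,\sigma_v$ and put $\theta=\sigma_a\tau$ on stratum $a$. Then
$$\sum_aI(\sigma_a;\text{data})\le I(\sigma;\text{data})\le\max_\sigma\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0)\le v/8 .$$
Let $\mathrm{TV}_a$ be the total variation distance between the laws of the data given $\sigma_a=\pm1$. Pinsker's inequality gives $\mathrm{TV}_a^2\le2I(\sigma_a;\text{data})$, so the average of the $\mathrm{TV}_a$ is at most $1/2$.

At each $x$ in stratum $a$, any procedure chooses the worse treatment with probability at least $(1-\mathrm{TV}_a)/2$, and it then loses $2\tau(x)$. Integrating over $x$ proves the claim. $\square$

## B Technical Proofs

### B.1 Proof of Lemma 3.1, Theorem 3.1 and Interval (3)

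We use the following standard bound. For independent pairs $(X_i,\xi_i)$,
$$\mathbb E\sup_{d\in\Pi}\Big|\sum_i\{d(X_i)\xi_i-\mathbb E\,d(X_i)\xi_i\}\Big|\le C\Big(v\sum_i\mathbb E\xi_i^2\Big)^{1/2}.\tag{8}$$
It follows from symmetrization and Dudley's entropy integral, because $\Pi$ has $L^2$ entropy at most $Cv\log(e/\epsilon)$ under every probability measure (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

Index the records so that record $i$ belongs to participant $i$. Split $\widehat\Delta$ into the terms with $j=i$ and those with $j\ne i$.

(A.) *Own records.* By (A1) and (A2), the first part has the mean stated in Lemma 3.1. This mean is within $2B\,b(\omega)$ of $\Delta(d)$. Since $\mathbb E\,\omega(X_i,W_i)^2\le Bs^2(\omega)$, (8) bounds the expected uniform deviation from the mean by $Cs(\omega)\sqrt{Bv/n}$.

(B.) *Other records.* Each term with $j\ne i$ is centered, because $S_i$ is independent of $(X_i,W_j,Y_j)$. This completes the proof of Lemma 3.1.

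Toss a fair coin for each of the $n+N$ individuals. Let $\mathcal H$ be the participants with heads and $\mathcal T$ all individuals with tails. The second part equals the average over the coins of
$$\frac8n\sum_{i\in\mathcal H}d(X_i)S_i\,\Xi(X_i),\qquad\Xi(x)=\sum_{j\in\mathcal T}\omega(x,W_j)Y_j.\tag{9}$$
Fix the coins. Each key has density at most $B$ with respect to $Q$, and $|\mathcal T|\le2N$. Thus
$$\mathrm{Var}\,\Xi(x)\le2NB\int\omega(x,w)^2\,dQ(w).$$
By (A2), $\mathbb E\,\Xi(x)=2NB\int\omega(x,w)\bar\mu(w)\,dQ(w)$ for some $|\mu|\le1$. Here $2NB\mu$ is the sum, over $j\in\mathcal T$, of the covariate density times the regression function of individual $j$. Consequently $\mathbb E\,\Xi(X_i)^2\le4B^3s^2(\omega)$ for $i\in\mathcal H$.

Given the records in $\mathcal T$, the summands in (9) are independent and centered. By (8) and Jensen's inequality, the second part has expected supremum at most $CB^{3/2}s(\omega)\sqrt{v/n}$. This proves the uniform bound, and the regret is at most twice that bound.

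(C.) For fixed $d$, the two parts have standard deviations at most $2B^{1/2}s(\omega)/\sqrt n$ and $16B^{3/2}s(\omega)/\sqrt n$. Chebyshev's inequality gives (3). $\square$

### B.2 Proof of Theorem 3.2

Only the lower bound remains.

(A.) *A least favorable $\phi$.* For a finitely supported probability measure $\nu$ on functions $|\mu|\le1$, let $\Phi(\omega,\nu)$ be the objective in (1) with the supremum over $\mu$ replaced by the $\nu$-average. It is affine in $\nu$. It is convex and continuous in $\omega$ on the Hilbert space with squared norm $\iint\omega^2(L+N)\,dQ\,dP$, and hence weakly lower semicontinuous.

Because $\Phi(0,\nu)=1$, minimization can be restricted to the weakly compact ball of squared radius $n/v$. The minimax theorem of Fan (1953), which requires compactness on one side only, gives $\varepsilon_v^2=\sup_\nu\min_\omega\Phi(\omega,\nu)$.

Choose $\nu$ with $\min_\omega\Phi(\omega,\nu)\ge\varepsilon_v^2/2$. If it has atoms $\mu_a$ with masses $\nu_a$, put $\phi=(\sqrt{\nu_a}\,\mu_a)_a$. Then $|\phi|\le1$. Let $\mathcal I$ and $\omega^*$ be as in Section A.1.

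(B.) *A least favorable effect.* We find $\tau_0:\mathbb X\to[0,1]$ with
$$\int\tau_0^2\,\mathcal I\,dP\le v/n,\qquad\int\tau_0\,dP\ge\varepsilon_v/2.\tag{10}$$
If $\int\mathcal I\,dP\le v/n$, take $\tau_0=1$ and use $\varepsilon_v\le1$. Otherwise, by continuity, choose $\beta>0$ with $\int\min(\mathcal I,\beta^2/\mathcal I)\,dP=v/n$. Set
$$\tau_0=\min(1,\beta/\mathcal I),\qquad a=\min(1,\mathcal I/\beta),\qquad\omega=a\,\omega^*/\mathcal I .$$
The first condition in (10) holds by the choice of $\beta$. By Lemma A.1, $a_\omega=a$ and
$$\Phi(\omega,\nu)=\Big\{\int(1-a)\,dP\Big\}^2+\frac vn\int\frac{a^2}{\mathcal I}\,dP=\Big\{\int(1-a)\,dP\Big\}^2+\Big(\frac v{n\beta}\Big)^2 .$$
Now $1-a\le\tau_0$, and $v/(n\beta)=\int\min(\mathcal I/\beta,\beta/\mathcal I)\,dP\le\int\tau_0\,dP$. Hence $\varepsilon_v^2/2\le2(\int\tau_0\,dP)^2$, which is the second condition.

(C.) Apply Lemma A.4 with $\tau=c\,\tau_0/\sqrt{\log N}$ for a small absolute constant $c$. $\square$

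### B.3 Proof of Corollary 3.1 and Theorem 3.3

For the lower bound in the corollary, apply Lemma A.4 with $\phi=0$ and a constant $\tau$. The stated kernel is nonnegative and satisfies $a_\omega=1$, $\int\omega^2(L+N)\,dQ=1/\gamma$ and $N\int\omega\,dQ\le1/\gamma$. Thus $s^2(\omega)\le2/\gamma_0^2$, and Theorem 3.1 applies.

For the theorem, $D(t)/t^2$ decreases continuously and strictly from $\infty$ to $0$, so $t_*$ exists and is unique. Also $D(t)\le\iint L^2\,dQ\,dP\le N$, so $t_*\le1$.

(A.) Let $c_l=\min(\lambda_l^2,t)/\{\lambda_lD(t)\}$ be the coefficients of $\omega_t$. Then
$$\sum_lc_l\lambda_l=1,\quad\sum_lc_l^2\le\frac1{D(t)},\quad\max_lc_l\lambda_l\le\frac t{D(t)},\quad\max_lc_l^2\le\frac t{D(t)^2}.\tag{11}$$
By symmetry, $a_{\omega_t}(x)=\sum_lc_l\lambda_le_l(x)^2=1$. Moreover $\int\omega_t(x,\cdot)\bar\mu\,dQ=\sum_lc_l\lambda_l\langle\mu,e_l\rangle e_l(x)$. Since $L\le N$,
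$$s^2(\omega_t)\le\frac{2N}{D(t)}+\Big\{\frac{Nt}{D(t)}\Big\}^2.\tag{12}$$
At $t=t_*$ the right side is $3/t_*^2$. The upper bound follows from Theorem 3.1 and the fact that regret never exceeds 2.

(B.) Let $r$ be the number of indices with $\lambda_l^2\ge t_*$. Then $r\ge1$, and (2) gives $r\le Nt_*$. Take $\phi=r^{-1/2}(e_l)_{l<r}$, which has norm one by symmetry. For $u=\sqrt r\,(e_l(x))_{l<r}/N$, the function $Nu^\top\bar\phi$ is the sum of the first $r$ terms of $L(x,\cdot)$. Hence
$$\mathcal I(x)\le\frac{r^2}{N^2}+\frac1N\sum_{l\ge r}\lambda_l^2\le2t_*^2 .$$
Lemma A.4 with $\tau=c\min\{1,\sqrt{v/(n_*\log N)}\}$ gives the lower bound.

For Remark 3.1, let $d$ range over the separated rules and take $\theta=\tau(2d-1)$. The regret of $\widehat d$ is $2\tau P(\widehat d\ne d)$, and the claim follows from (5) and Fano's inequality. $\square$

### B.4 Derivation of Table 1

Rounding has $K$ singular values equal to one, with normalized cell indicators as singular functions.

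For additive noise, the singular functions are sines and cosines. The singular values, indexed by $l\in\mathbb Z$, are
$$e^{-2\pi^2l^2/K^2},\qquad\{1+(2\pi l/K)^2\}^{-1},\qquad\Big|\frac{\sin(\pi l/K)}{\pi l/K}\Big|$$
for Gaussian, Laplace and uniform noise. For $t\le1$ and a small constant $c$, the numbers of indices with $\lambda_l^2\ge ct$ have orders $K\sqrt{\log(e/t)}$, $Kt^{-1/4}$ and $Kt^{-1/2}$. In the last case we use that $\sin^2(\pi l/K)\ge1/2$ for at least a third of any $K$ consecutive integers. In each case, the remaining terms of $D(t)$ sum to at most a constant times $t$ times this number.

For hashing, $L(x,w)=K$ if the block $w$ contains the identifier, and $L(x,w)=0$ otherwise. Permutations act transitively on identifiers and on blocks, so the mechanism is symmetric. Consider the chain that moves from an identifier to its key and then to a uniform member of that block. It stays put with probability $K/J$ and is otherwise uniform. Its eigenvalues, which are the $\lambda_l^2$, are therefore $1$ and $(K-1)/(J-1)$, the latter with multiplicity $J-1$. As $(K-1)/(J-1)\le1/k$, we have $D(t)=t+K-1$ for $1/k\le t\le1$.

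Solving (2) in each case gives the last column. $\square$

### B.5 Proof of Theorem 4.1

Write $D=D(t)$. We may assume $Nt/D\le1$, since otherwise the bound is trivial. Then (12) and $D\le N$ give $s^2(\omega_t)\le3N/D$.

Follow Section B.1 with $Z$ as the argument of the kernel. The own-record part has mean $2\mathbb E\{d(X)SY\}=\Delta(d)$. All centered terms contribute at most $C_B\sqrt{vN/(nD)}$.

The only change is that the summands in (9) now have conditional mean $\langle d\rho,\Xi\rangle$ in $L^2(P)$. Here $\rho$ is the participants' density of $Z$ times $\mathbb E(S\mid Z)$, so $|\rho|\le B$. By (11),
$$\sup_d|\langle d\rho,\mathbb E\,\Xi\rangle|\le2B^2Nt/D .$$

Put $\omega_j=\omega_t(\cdot,W_j)$ and $\Gamma=\sum_{j\in\mathcal T}\omega_j\otimes\omega_j$. After symmetrization, $\langle d\rho,\Xi-\mathbb E\,\Xi\rangle$ is replaced by a process that is conditionally sub-Gaussian for the metric $B\|\Gamma\|^{1/2}\|d-d'\|_{L^2(P)}$. Dudley's bound gives
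$$\mathbb E\sup_d|\langle d\rho,\Xi-\mathbb E\,\Xi\rangle|\le CB\,(v\,\mathbb E\|\Gamma\|)^{1/2}.$$

By symmetry and (11), $\|\omega_j\|^2\le1/D$ and $\|\mathbb E\Gamma\|\le2NBt/D^2\le2B/D$. For at most $2N$ fixed vectors and independent fair signs $\epsilon_j$, Rudelson (1999) gives
$$\mathbb E\Big\|\sum_j\epsilon_j\,\omega_j\otimes\omega_j\Big\|\le C\sqrt{\log N}\,\max_j\|\omega_j\|\,\|\Gamma\|^{1/2}.$$
Symmetrizing and solving the resulting quadratic inequality yields $\mathbb E\|\Gamma\|\le C(B+\log N)/D$. Combining these bounds proves the theorem.

For the optimality claim that follows the theorem, let $M$ be unaffected by treatment and regard $Z$ as the covariate in Lemma A.3, with $\phi=0$ and $\gamma\le1/k$. Lemma A.4, with a constant $\tau$ and strata defined by $X$ alone, gives regret at least $c\min\{1,\sqrt{vk/n}\}$. $\square$
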